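# A Short Proof of the Regret Bound for Fair Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser bids in repeated second price auctions and must keep the numbers of men and women it has won within $K$ of each other. Acharya showed that an adaptation of UCRL2 learns this task with regret at most $50D\sqrt{AT\log(T/\delta)}$, where $A$ is the number of bids and $D$ is the diameter of the underlying Markov decision process.

We give a short proof for the same algorithm. Instead of bounding the values that the algorithm computes, we truncate them in the analysis, and a comparison of two straight lines shows that optimism survives. The resulting bound is stronger and does not involve the diameter. The bound for continuous bids follows by rounding a single bid.

**Keywords:** *Ad auctions, Parity constraint, Regret, UCRL2, Truncation*

## 1 Introduction

An advertiser may be required to show an ad to about as many women as men. Its auctions are then linked, since winning one user changes which users it may win later. Nasr and Tschantz [10] model this as a Markov decision process (MDP) with known distributions for the competing bids. Acharya [1] studies **unknown distributions** and adapts the UCRL2 algorithm of [8] by pooling all observations with the same gender and bid. Pooling of this kind is studied for general MDPs in [3].

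The main result of [1], proved in its Appendix A, is that with probability at least $1-\delta$ the regret is at most

$$50D\sqrt{AT\log(T/\delta)}\ \text{ for discrete bids},\qquad 51D\,T^{2/3}\sqrt{\log(T/\delta)}\ \text{ for continuous bids}. \tag{1.1}$$

Its proof follows [8] and imports the central step from there: **the span of the optimistic values is bounded by the diameter**, through a hitting time argument. The textbook analysis [9, Chapter 38] is shorter but keeps this step, and [6] refines it using hitting costs.

Several works reduce the dependence on the diameter. The algorithms of [4] and [7] constrain or truncate the values while planning. For queues, [2] removes the diameter from the leading term by comparing optimistic and true bias functions, and [14] controls the increments of the bias using exact policy iteration. The ideas of truncating and of working with increments come from this literature. Here **the truncation happens only in the proof**, and the algorithm is unchanged.

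### 1.1 Contribution

We prove both bounds in (1.1), with smaller constants and with $D$ replaced by its lower bound $4K$. The idea is that in the long run both genders are won equally often. Hence, once a win of one gender carries a bonus of 3, that gender alone pays for the whole optimal average reward. Any larger bonus computed by the algorithm can be cut down to 3.

| Ingredient of the proof in [1] | What is used here |
|---|---|
| Span bound through hitting times | Comparison of two lines (Lemma 7) |
| Near-optimality theorem for extended value iteration, and $\ell^1$ bounds on transitions | The stopping test and the scalar confidence intervals |
| Separate concentration of rewards and transitions along the trajectory | One martingale with increments of constant size |
| A lemma counting episodes | The sum that already bounds the confidence widths |
| Randomised policies on a grid | Rounding one bid (Lemma 5) |

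To our knowledge Lemma 7 is new. Optimism, telescoping and the sum of confidence widths are taken from [8], and the use of one confidence event for all times is as in [9]. The only outside result used in the regret analysis is the Hoeffding–Azuma inequality.

### 1.2 Organisation of the paper

Section 2 sets up the auction. Section 3 gives the algorithm and the theorems, and Section 4 proves them. Appendix A checks that the planning loop of the algorithm terminates.

## 2 Ad auction platform

### 2.1 System parameters

Each round brings an independent user of gender $\theta\in\{m,f\}$, with known probabilities $p_m,p_f>0$. Given $\theta$, the advertiser's value $V$ and the highest competing bid $Y$ are independent and lie in $[0,1]$, and $V$ has mean $v_\theta$.

The advertiser sees $\theta$ and bids $a$. It then observes the **win indicator** $w=\mathbb 1_{a>Y}$ and the **reward** $r=w(V-Y)$. Their means are

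$$q(\theta,a)=P(Y<a\mid\theta),\qquad R(\theta,a)=\mathbb E[(v_\theta-Y)\mathbb 1_{Y<a}\mid\theta].$$

Since $|r|\le w$ and the zero bid never wins,

$$|R(\theta,a)|\le q(\theta,a),\qquad R(\theta,0)=q(\theta,0)=0. \tag{2.1}$$

### 2.2 Absolute parity MDP

Fix an integer $K\ge1$. A **state** of the MDP $M$ is $s=(d,\theta)$, where the difference $d\in\{-K,\dots,K\}$ is the number of men won minus the number of women won. Put $\sigma_m=1$ and $\sigma_f=-1$. The next state is $s'=(d',\theta')$, where $d'=d+\sigma_\theta w$ and $\theta'$ is the gender of the next user.

In the **edge states** $(K,m)$ and $(-K,f)$ the advertiser must abstain, which as in [1, Section 3.4] means bidding 0. The bid set $A\subseteq[0,1]$ therefore contains 0. In all other states every bid in $A$ is admissible. When $A$ is finite, we also write $A$ for its size.

**Notation.** Let $q^*_\theta=\max_{a\in A}q(\theta,a)$. For a function $F$ on states, write

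$$\bar F(d)=p_mF(d,m)+p_fF(d,f).$$

The span of a function is its maximum minus its minimum.

**Definition 1.** *The diameter $D$ is the maximum, over states $s\ne s'$, of the least expected time in which a policy reaches $s'$ from $s$.*

We need $D$ only to compare our bounds with (1.1). By symmetry, suppose that $p_m\le1/2$. Going from $(-K,f)$ to $(K,f)$ requires $2K$ male users, who take $2K/p_m$ rounds on average to arrive. So for every bid set,

$$D\ge4K. \tag{2.2}$$

## 3 Online Learning

### 3.1 Regret

**Definition 2.** *The optimal average reward $\rho^*$ is the supremum of $\sum_{s=(d,\theta)}\mu(s)R(\theta,\pi(s))$ over stationary policies $\pi$ and their stationary distributions $\mu$. The regret after $T$ rounds is*

$$\Delta(T)=T\rho^*-\sum_{t=1}^T r_t.$$

Rewards lie in $[-1,1]$, so $\Delta(T)\le2T$ always holds.

### 3.2 Description of the algorithm

This is Algorithm 10 of [1] in our notation. Its input is a confidence parameter $\delta\in(0,1)$.

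**Algorithm 1 (UCRL2 adapted).** Episode $k$ begins at time $t_k$, with $t_1=1$, and has three steps.

1. **Estimate.** For each pair $(\theta,a)$, let $N_k$ be the number of its uses before $t_k$, or 1 if there were none. Let $\hat r_k$ and $\hat q_k$ be its total reward and its number of wins, each divided by $N_k$. Its confidence box is
$$C_k(\theta,a)=\{(\tilde r,\tilde q)\in\mathbb R\times[0,1]:\ |\tilde r-\hat r_k|\le2\beta_k,\ |\tilde q-\hat q_k|\le\beta_k\},$$
where
$$\beta_k(\theta,a)=\sqrt{\frac{7\log(2At_k/\delta)}{2N_k(\theta,a)}}.$$

2. **Plan.** For a function $u$ on states, define the **bonus for a win** by $\psi(s)=\bar u(d+\sigma_\theta)-\bar u(d)$, with $\psi(s)=0$ in the edge states. Put
$$(Lu)(s)=\bar u(d)+\max\{\tilde r+\tilde q\,\psi(s):\ a\text{ admissible in }s,\ (\tilde r,\tilde q)\in C_k(\theta,a)\}. \tag{3.1}$$
Starting from $u=0$, repeat $u\leftarrow Lu$ until $\operatorname{span}(Lu-u)<1/\sqrt{t_k}$. Let $\pi_k(s)$ be a maximising bid in (3.1) for this $u$.

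3. **Bid.** Follow $\pi_k$. End the episode when the pair $(\theta,a)$ about to be used has already been used $N_k(\theta,a)$ times in this episode.

### 3.3 Regret bounds

Both theorems hold for every initial state. In each, the second inequality is (2.2).

**Theorem 3 (discrete bids).** *With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $T\ge2$,*

$$\Delta(T)\le140K\sqrt{AT\log(T/\delta)}\le35D\sqrt{AT\log(T/\delta)}.$$

Since $35\sqrt2<50$, this gives the first bound of (1.1) even if abstention is not counted among the $A$ bids.

**Theorem 4 (continuous bids).** *Fix $T\ge2$, let $n=\lceil T^{1/3}\rceil$, and run Algorithm 1 on the grid $\{0,1/n,\dots,1\}$. With probability at least $1-\delta$, its regret against the optimal average reward for bids in $[0,1]$ satisfies*

$$\Delta(T)\le200K\,T^{2/3}\sqrt{\log(T/\delta)}\le50D\,T^{2/3}\sqrt{\log(T/\delta)}.$$

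## 4 Upper bounding the regret

We use the **Hoeffding–Azuma inequality** in the following form [5, Appendix A.1]. Let $(\mathcal F_t)$ be a filtration. If each $X_t$ is $\mathcal F_{t+1}$-measurable and lies in an $\mathcal F_t$-measurable interval of length $b$, then for $\lambda>0$,

$$P\Big(\sum_{t=1}^n\big(\mathbb E[X_t\mid\mathcal F_t]-X_t\big)\ge\lambda\Big)\le e^{-2\lambda^2/(nb^2)}. \tag{4.1}$$

### 4.1 Continuous versus discrete bids

The following lemma is needed only for Theorem 4.

**Lemma 5.** *For every gender $\theta$, bid $b\in[0,1]$ and real $x$, some $a\in\{0,1/n,\dots,1\}$ satisfies*

$$R(\theta,a)+q(\theta,a)x\ge R(\theta,b)+q(\theta,b)x-1/n.$$

*Proof.* We have $R(\theta,b)+q(\theta,b)x=\mathbb E[(v_\theta+x-Y)\mathbb 1_{Y<b}\mid\theta]$. If $b\le v_\theta+x$, round $b$ up to the grid. Every auction gained has $v_\theta+x-Y\ge-1/n$. Otherwise round $b$ down. Every auction lost has $v_\theta+x-Y\le1/n$. □

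### 4.2 Regret bound for discrete bids

Write $M\in\mathcal M_k$ if $(R(\theta,a),q(\theta,a))\in C_k(\theta,a)$ for all pairs $(\theta,a)$. The proof has three steps:

1. Show that with high probability $M\in\mathcal M_k$ for every $k$.
2. In each such episode, truncate the values to obtain a potential with small increments.
3. Sum the changes of this potential over time.

#### 4.2.1 Episodes with $M\notin\mathcal M_k$

An unused pair has $\beta_k>1$, so its box contains the true parameters. The successive observations $(r,w)$ of a pair may be generated in advance as an i.i.d. sequence. If $n\ge1$ of them have been seen before $t_k$, then $t_k\ge n$, so

$$\beta_k\ge\sqrt{7\log(2An/\delta)/(2n)}.$$

By (4.1), the mean of the first $n$ win indicators errs by more than the right side with probability at most $2(\delta/(2An))^7$. The same holds for the rewards with twice the error. A union bound over the $2A$ pairs and over $n$ gives

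$$P(M\notin\mathcal M_k\text{ for some }k)\le8A\sum_{n\ge1}\Big(\frac{\delta}{2An}\Big)^7<\frac\delta3. \tag{4.2}$$

#### 4.2.2 Episodes with $M\in\mathcal M_k$

Fix such an episode, and let $u$ and $\psi$ be those with which planning stopped. For a state $s$, take a maximiser $(\pi_k(s),\tilde r,\tilde q)$ in (3.1) and define

$$\ell_s(x)=\tilde r+\tilde qx,\qquad g(s)=\ell_s(\psi(s)).$$

The non-decreasing line $\ell_s$ gives the optimistic payoff of the chosen bid when a win carries bonus $x$. The true parameters are candidates in (3.1), so

$$g(s)\ge R(\theta,a)+q(\theta,a)\psi(s)\quad\text{for every bid }a\text{ admissible in }s. \tag{4.3}$$

We first bound $\rho^*$ in two ways. The second is a form of the classical value iteration bound of [11].

**Lemma 6.** *For every gender $\theta$ and every difference $d$,*

$$\rho^*\le2p_\theta q^*_\theta\qquad\text{and}\qquad\rho^*\le\bar g(d)+1/\sqrt{t_k}.$$

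*Proof.* Run one round of any stationary policy, starting from a stationary distribution. The differences before and after the round have the same law, and the gender is independent of the starting difference.

The difference has mean change zero, so winning a man and winning a woman are equally likely. Thus $\mathbb E[r]\le\mathbb E[w]\le2p_\theta q_\theta^*$ for either gender.

The change in $\bar u$ is $w\psi(s)$, which also has mean zero. By (4.3),

$$\mathbb E[r]=\mathbb E[r+w\psi(s)]\le\mathbb E[g(s)]\le\max\bar g.$$

Finally, $\bar g=\overline{Lu-u}$ has span less than $1/\sqrt{t_k}$ by the stopping test. □

**The truncation.** Let $h$ be the function on $\{-K,\dots,K\}$ with $h(0)=0$ whose increments $h(d+1)-h(d)$ are those of $\bar u$, clipped to $[-3,3]$. For $s=(d,\theta)$ put

$$\boxed{c(s)=\min\{g(s),\,2q^*_\theta\},\qquad H_k(s)=h(d)+c(s).}$$

Taking $a=0$ in (4.3) shows that $0\le c\le2$. Hence

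$$\operatorname{span}(H_k)\le6K+2\le8K.$$

Let $y(s)$ be $\psi(s)$ clipped to $[-3,3]$. Clipping is an odd function, so a round started in $s$ changes $h$ by $w\,y(s)$.

**Lemma 7.** *One round of the true MDP, started in any state $s=(d,\theta)$ with the bid $a=\pi_k(s)$, satisfies*

$$\mathbb E[r+H_k(s')-H_k(s)]\ge\rho^*-11\beta_k(\theta,a).$$

*Proof.* **(i) We have $\bar c\ge\rho^*-1/\sqrt{t_k}$ at every difference.** If neither gender is capped there, then $\bar c=\bar g$ and the second bound of Lemma 6 applies. Otherwise one of the two non-negative terms of $\bar c$ equals $2p_mq^*_m$ or $2p_fq^*_f$, and the first bound applies.

**(ii) We have $c(s)\le\ell_s(y(s))$.** If $\psi(s)\le3$, then $y(s)\ge\psi(s)$, so $\ell_s(y(s))\ge g(s)\ge c(s)$.

If $\psi(s)>3$, then $s$ is not an edge state. The line $\ell_s$ lies on or above the line $x\mapsto q^*_\theta(x-1)$ at two points:

- At $x=\psi(s)$, by (4.3) and (2.1) for a bid attaining $q^*_\theta$.
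- At $x=0$, because the maximiser takes $\tilde r$ at the top of its interval, so that $\tilde r\ge R(\theta,a)\ge-q^*_\theta$.

The same therefore holds at the intermediate point $x=3=y(s)$. This gives $\ell_s(y(s))\ge2q^*_\theta\ge c(s)$.

**(iii) Conclusion.** The next gender is independent of $d'$, so (i) and (ii) give

$$\begin{aligned}
\mathbb E[r+H_k(s')-H_k(s)]&=R(\theta,a)+q(\theta,a)y(s)-c(s)+\mathbb E[\bar c(d')]\\
&\ge\big(R(\theta,a)-\tilde r\big)+\big(q(\theta,a)-\tilde q\big)y(s)+\rho^*-1/\sqrt{t_k}.
\end{aligned}$$

The true and optimistic parameters lie in the same box, and $|y(s)|\le3$. The first two terms are thus at least $-4\beta_k$ and $-6\beta_k$. Also $1/\sqrt{t_k}\le1/\sqrt{N_k}\le\beta_k$. □

#### 4.2.3 Summing over episodes

Set $H_k=0$ in episodes with $M\notin\mathcal M_k$. In sums over $t$, let $k$ denote the episode containing round $t$, and put

$$X_t=r_t+H_k(s_{t+1})-H_k(s_t),\qquad\Lambda=\log(T/\delta).$$

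**Concentration.** Let $\mathcal F_t$ be the history up to and including $s_t$. It determines $k$, $H_k$ and the bid $a_t$. If $M\in\mathcal M_k$, then

$$X_t=w_t\big(V_t-Y_t+y(s_t)\big)+c(s_{t+1})-c(s_t).$$

Given $\mathcal F_t$, the first term is either 0 or within 1 of $y(s_t)\in[-3,3]$, so it lies in an interval of length 4. Hence $X_t$ lies in an interval of length 6. This is also true when $H_k=0$.

Apply (4.1) with $\lambda=6\sqrt{T\Lambda}$. The failure probabilities sum to at most $\sum_{T\ge2}(\delta/T)^2<2\delta/3$. Together with (4.2) and Lemma 7, we get that with probability at least $1-\delta$, for all $T\ge2$,

$$\sum_{t\le T}X_t\ge T\rho^*-11\sum_{t\le T}\beta_k(\theta_t,a_t)-6\sqrt{T\Lambda}.$$

Let $\kappa$ be the number of episodes begun by time $T$. Within each episode $H_k$ telescopes, so $\sum_tX_t\le\sum_tr_t+8K\kappa$. Writing $W=\sum_{t\le T}N_k(\theta_t,a_t)^{-1/2}$, we obtain

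$$\boxed{\Delta(T)\le11W\sqrt{\tfrac72\log(2AT/\delta)}+6\sqrt{T\Lambda}+8K\kappa.} \tag{4.4}$$

**Counting.** At the $j$-th use of a pair, the rule for ending episodes ensures $j\le2N_k$. A pair used $n$ times therefore contributes at most $\sum_{j\le n}\sqrt{2/j}\le2\sqrt{2n}$ to $W$. The Cauchy–Schwarz inequality over the $2A$ pairs gives

$$W\le4\sqrt{AT}.$$

Each finished episode uses some pair $N_k$ times, and so contributes at least 1 to $W$. Hence $\kappa\le W+1$.

**Constants.** If $T\le100A$, then $\Delta(T)\le2T\le20\sqrt{AT}$, which suffices because $\Lambda\ge\log2$. If $T>100A$, then $\log(2AT/\delta)\le2\Lambda$, $\Lambda>4$ and $\kappa\le4.1\sqrt{AT}$. In this case (4.4) gives

$$\Delta(T)\le\big(44\sqrt7+6+17K\big)\sqrt{AT\Lambda}\le140K\sqrt{AT\Lambda}.$$

This proves Theorem 3. □

**About the dependence on $K$.** A finished episode also contributes at least 1 to $\sum_{t\le T}1/N_k(\theta_t,a_t)$. By $j\le 2N_k$, this sum is at most $4A\log(eT)$. On the same event, (4.4) therefore gives

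$$\Delta(T)\le89\sqrt{AT\log(2AT/\delta)}+40KA\log(eT). \tag{4.5}$$

### 4.3 Regret bound for continuous bids

Now let $\rho^*$ be the optimal average reward for bids in $[0,1]$, while the algorithm uses the grid of Theorem 4.

The grid contains 1, so $q^*_\theta=q(\theta,1)$ is the same for both bid sets. By Lemma 5, inequality (4.3) holds for every admissible bid in $[0,1]$ with a loss of at most $1/n$. The proof of Lemma 6 thus gives both of its bounds with $\rho^*-1/n$ in place of $\rho^*$.

The rest of Section 4.2 uses only those two bounds and $\rho^*\le1$. So with probability at least $1-\delta$,

$$\Delta(T)\le T/n+140K\sqrt{(n+1)T\Lambda}.$$

For $T\ge8$ we have $T/n\le T^{2/3}$, $n+1\le2T^{1/3}$ and $\Lambda>1$. Hence

$$\Delta(T)\le(1+140\sqrt2\,K)\,T^{2/3}\sqrt\Lambda\le200K\,T^{2/3}\sqrt\Lambda.$$

For $T<8$ the bound $\Delta(T)\le2T$ suffices. This proves Theorem 4. □

## 5 Conclusion

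The regret bounds of [1] can be proved without any estimate on the size of the optimistic values. Three features of the auction allow those values to be truncated: abstaining costs nothing, a win changes the reward by at most 1, and both genders are won at the same long-run rate. The same proof gives (4.5), whose leading term depends neither on $K$ nor on how rare or expensive either gender is.

## Appendix A - Termination of the planning step

Section 4 applies to any $u$ that passes the stopping test, however it is found. For completeness we check that the iteration in Algorithm 1 finds one, using a classical theorem ([13]; see also [12, Section 9.4]):

*Suppose that a finite MDP is communicating and that every recurrent class of every stationary deterministic policy is aperiodic. Then the differences of successive value iterates converge to a constant vector.*

The maximum in (3.1) is attained at a corner of a box. So $L$ is the value iteration operator of a finite MDP whose actions are an admissible bid together with a corner of its box.

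**This MDP is communicating.** Every box has a corner with $\tilde q>0$. Each step of the cycle

$$(-K,m)\to\dots\to(K,m)\to(K,f)\to\dots\to(-K,f)\to(-K,m)$$

can therefore be made with positive probability, and the cycle visits every state.

**Its recurrent classes are aperiodic.** Let $d$ be the largest difference occurring in a recurrent class. Genders are drawn afresh, so the class contains $(d,m)$. From that state the difference cannot fall, and by maximality it cannot rise. The state thus returns to itself in one step with probability $p_m>0$.

Hence $\operatorname{span}(Lu-u)\to0$ along the iteration, and the stopping test is eventually met.
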